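\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newenvironment{msc}{\begin{center}
\begin{minipage}[c]{13.4cm} {\bf MSC 2020:}} {\end{minipage}
\end{center}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Universality of fractional variational functionals\\
depending on an indefinite integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask which functionals can be written with a Lagrangian depending on a
Caputo derivative and an indefinite integral. We construct one indefinite
integral $z$, with a smooth integrand that is linear in the curve and its
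Caputo derivative, such that the integrals $\int_a^b L(x,z(x))dx$, allowed
to be improper at $b$, are exactly the functionals of the first Baire class.
In particular, the proper integrals approximate every continuous functional.
Approximation fails for integer orders with any fixed number of indefinite
integrals, and for fractional orders with no indefinite integral.
For a functional with delay we find the exact error in the integer case
and the sharp exponent of the logarithmic rate in the fractional case.
\end{abstract}

\begin{msc}
49N45, 26A33, 41A65, 49K05.
\end{msc}


\section{Introduction}

Lagrangians that contain the running value of a second integral go back to
Euler (see \cite{Fraser}), and a modern treatment is given in \cite{Gregory}.
Almeida, Pooseh and Torres \cite{APT} carried them over to fractional
calculus. They proved optimality conditions for
\begin{equation}
\label{funct}
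\begin{gathered}
J(y)=\int_a^b L\bigl(x,y(x),{^C_aD_x^\alpha}y(x),{_aI_x^\beta}y(x),z(x)\bigr)dx,\\
z(x)=\int_a^x l\bigl(t,y(t),{^C_aD_t^\alpha}y(t),{_aI_t^\beta}y(t)\bigr)dt,
\end{gathered}
\end{equation}
where $\alpha\in(0,1)$, $\beta>0$, and $L(x,y,v,w,z)$ and $l(x,y,v,w)$ are
of class $C^1$. Delays were added later \cite{Delay}. Here we ask how large
the class \eqref{funct} is: which functionals of a curve have this form, or
are limits of functionals of this form? The worked examples of \cite{APT}
give no hint, because there $z$ enters $L$ as an additive term and is removed
by Fubini's theorem.

We use the notation of \cite{APT,Kilbas}. The Riemann--Liouville integrals
of order $\gamma>0$ are
$$
{_aI_x^\gamma}f(x)=\frac{1}{\Gamma(\gamma)}\int_a^x (x-t)^{\gamma-1}f(t)dt,
\qquad
{_xI_b^\gamma}f(x)=\frac{1}{\Gamma(\gamma)}\int_x^b (t-x)^{\gamma-1}f(t)dt.
$$
The left Caputo derivative is ${^C_aD_x^\alpha}y={_aI_x^{1-\alpha}}y'$, and the
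right Riemann--Liouville derivative is
${_xD_b^\alpha}f=-({_xI_b^{1-\alpha}}f)'$. The admissible curves form the
space $\F$ of those $y\in AC[a,b]$ for which $v_y={^C_aD_x^\alpha}y$ has a
continuous representative. We give it the norm
$\|y\|_\F=\|y\|_\infty+\|v_y\|_\infty$, and $C[a,b]$ always carries the
uniform norm. For $y\in C[a,b]$ put $U_y={_aI_x^{1-\alpha}}(y-y(a))$.
By the semigroup property of the fractional integrals,
\begin{equation}
\label{basic}
y=y(a)+{_aI_x^\alpha}v_y
\quad\mbox{and}\quad
U_y(x)=\int_a^x v_y(t)dt
\qquad\mbox{for } y\in\F.
\end{equation}
The first identity shows that $\F$ embeds continuously in the H\"older space
$C^{0,\alpha}[a,b]$.

To our knowledge, the size of the class \eqref{funct} has not been studied.
The integral representation theorems of the calculus of variations assume
that the functional is local \cite{Buttazzo}, and the fractional inverse
problem starts from an equation (see, e.g., \cite{Torres}). The closest
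results belong to approximation theory. A continuous functional can be
approximated on a compact set by nonlinear functions of finitely many linear
measurements or state variables \cite{Boyd,Chen}; for recent versions see
\cite{Krylov,Wu}. In these theorems the number of variables grows as the error
decreases. We use one variable, fixed in advance, and obtain an identity on
the whole space. The idea of replacing many variables by the successive values
of one variable with memory is known from delay systems \cite{Appeltant}.
Our source of memory is the unique continuation property that also underlies
the local density of $s$-harmonic and of Caputo-stationary functions
\cite{DSV,Bucur}, and we use it through the duality argument of \cite{GSU}.
Correcting errors on intervals that accumulate at the terminal time is a device
from the representation of random variables by stochastic integrals
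\cite{Dudley,MSV}.

In Section~\ref{sec:choice} we construct smooth functions $p$ and $q$, and set
$l=p(x)y+q(x)v$. The main result is Theorem~\ref{thm:main} in
Section~\ref{sec:rep}: with this $l$, the integrals $\int_a^bL(x,z(x))dx$,
allowed to be improper at $b$, are exactly the functionals of the first Baire
class. Hence the functionals \eqref{funct} are dense among all continuous
functionals on $\F$. Section~\ref{sec:abs} shows that no choice of $L$ and $l$
avoids conditionally convergent integrals. In Section~\ref{sec:min} we realize
every compact convex set of curves as the set of minimizers of a smooth
problem \eqref{funct}. We then prove that density needs both a non-integer
order (Section~\ref{sec:integer}) and the indefinite integral
(Section~\ref{sec:noz}). One functional with delay serves as the counterexample
in both cases. In Section~\ref{sec:rate} we show that its distance to the
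functionals \eqref{funct} with Lipschitz constants at most $M$ is
$(\log M)^{-2+o(1)}$.


\section{The choice of the indefinite integral}
\label{sec:choice}

Let $W=(d,e)$ with $a<d<e<b$. Denote by $\mathcal{Q}(W)$ the space of
$q\in C_c^\infty(W)$ such that
$$
\int_W (s-a)^{-\alpha}q(s)ds=0.
$$
For such $q$, extended by zero, the function
$$
Q(x)={_xI_b^{1-\alpha}}q(x)=\frac{1}{\Gamma(1-\alpha)}\int_0^{b-a}s^{-\alpha}q(x+s)ds
$$
is smooth on $[a,b]$, and it vanishes at $a$ and on $[e,b]$. Put
$p=Q'=-{_xD_b^\alpha}q$. Fubini's theorem and an integration by parts give
$\int_a^bqv_y=\int_a^bQy'=-\int_a^bpy$ for $y\in\F$. Therefore
\begin{equation}
\label{erase}
\int_a^x (py+qv_y)dt=
\begin{cases}
\displaystyle\int_a^x py\,dt & \mbox{if } x\le d,\\[2mm]
0 & \mbox{if } x\ge e.
\end{cases}
\end{equation}
Thus the indefinite integral records a linear functional of $y$ up to time $d$,
and the Caputo term erases it on $W$. However short $W$ is, the recorded
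functional is almost arbitrary.

\begin{lemma}[cf. \cite{Bucur,GSU}]
\label{lem:dense}
The restrictions to $(a,d)$ of the functions $-{_xD_b^\alpha}q$,
$q\in\mathcal{Q}(W)$, are dense in $L^1(a,d)$.
\end{lemma}

\begin{proof}
For $t\le d$ one has
$$
-{_tD_b^\alpha}q(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_W(s-t)^{-1-\alpha}q(s)ds.
$$
Let $f\in L^\infty(a,d)$ annihilate all these functions. The function
$$
H(s)=\int_a^d(s-t)^{-1-\alpha}f(t)dt
$$
is analytic on $(d,\infty)$, and $\int_WHq=0$ for all $q\in\mathcal{Q}(W)$.
So there is a constant $\lambda$ with $H(s)=\lambda(s-a)^{-\alpha}$ on $W$,
and hence on $(d,\infty)$. Since $H(s)=O(s^{-1-\alpha})$ at infinity,
$\lambda=0$. It follows that
$$
0=(s-a)^{1+\alpha}H(s)
=\sum_{j=0}^\infty\binom{-1-\alpha}{j}\frac{(-1)^j}{(s-a)^j}\int_a^d(t-a)^jf(t)dt,
\qquad s>d.
$$
None of the binomial coefficients is zero. Thus all moments of $f$ vanish,
and $f=0$. The Hahn--Banach theorem ends the proof.
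\end{proof}

We now superpose such pairs $(p,q)$ with rapidly decreasing amplitudes, as in
the usual construction of universal functions \cite{Grosse}.

\begin{theorem}
\label{thm:z}
There exist $p,q\in C^\infty[a,b]$ such that
\begin{equation}
\label{defz}
z_y(x)=\int_a^x\left(p(t)y(t)+q(t)\,{^C_aD_t^\alpha}y(t)\right)dt
\end{equation}
has the following property. Given $\varphi\in L^1(a,b)$, $\eta>0$ and
$T\in[a,b)$, there are a compact interval $X\subset(T,b)$ of positive length
and a number $\epsilon>0$ for which
\begin{equation}
\label{read}
\left|\frac{z_y(x)}{\epsilon}-\int_a^b\varphi y\,dt\right|\le\eta\|y\|_\infty
\qquad\mbox{for all } x\in X \mbox{ and } y\in\F.
\end{equation}
\end{theorem}

\begin{proof}
Let $(\varphi_k)_{k\geq1}$ be dense in $L^1(a,b)$. Choose
$a<c_1<d_1<c_2<d_2<\cdots$, tending to $b$, with
$\int_{c_k}^b|\varphi_k|\le1/k$. By Lemma~\ref{lem:dense} there is
$q_k\in\mathcal{Q}((d_k,c_{k+1}))$ such that $p_k=-{_xD_b^\alpha}q_k$ satisfies
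$\|p_k-\varphi_k\|_{L^1(a,d_k)}\le1/k$. Starting from $\epsilon_0=1$, choose
$\epsilon_k\in(0,\epsilon_{k-1})$ so small that
$$
\epsilon_k\left(\|p_k\|_{C^k}+\|q_k\|_{C^k}\right)\le2^{-k}
\quad\mbox{and}\quad
\epsilon_k\|p_k\|_{L^1(a,b)}\le2^{-k}\epsilon_{k-1}.
$$
Then $p=\sum\epsilon_kp_k$ and $q=\sum\epsilon_kq_k$ are smooth on $[a,b]$.
For $x\in[c_k,d_k]$, formula \eqref{erase} gives
$$
z_y(x)=\sum_{j\ge k}\epsilon_j\int_a^xp_jy\,dt.
$$
The terms with $j>k$ add up to at most $2^{-k}\epsilon_k\|y\|_\infty$ in
absolute value. Consequently,
$$
\left|\frac{z_y(x)}{\epsilon_k}-\int_a^b\varphi y\,dt\right|
\le\left(\frac2k+2^{-k}+\|\varphi_k-\varphi\|_{L^1(a,b)}\right)\|y\|_\infty .
$$
Every tail of $(\varphi_k)$ is dense, so we can find $k$ for which $c_k>T$ and
the factor in parentheses is at most $\eta$.
\end{proof}

From now on $z_y$ denotes this particular indefinite integral. By \eqref{basic},
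$$
z_y(x)=q(x)U_y(x)+\int_a^x(py-q'U_y)dt.
$$
This formula extends $y\mapsto z_y$ to a bounded linear operator on $C[a,b]$.
By density, \eqref{read} holds for all $y\in C[a,b]$.


\section{The representation theorem}
\label{sec:rep}

\begin{definition}
A functional $F:\F\to\R$ is of the first Baire class if there are continuous
functionals $F_n:C[a,b]\to\R$ such that $F_n(y)\to F(y)$ for every $y\in\F$.
\end{definition}

\begin{lemma}
\label{lem:baire}
Every $F:\F\to\R$ that is continuous for the norm $\|\cdot\|_\F$ is of the
first Baire class. The $F_n$ can be chosen to converge uniformly on the compact
subsets of $\F$.
\end{lemma}

\begin{proof}
Let $B_n$ be the Bernstein operator on $[a,b]$. If $U\in C^1[a,b]$, then
$\|(B_nU)'\|_\infty\le\|U'\|_\infty$ and $(B_nU)'\to U'$ uniformly
\cite{Lorentz}. The formula
$$
R_ny=y(a)+{_aI_x^\alpha}(B_nU_y)'
$$
defines a bounded operator of finite rank from $C[a,b]$ to $\F$, and the Caputo
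derivative of $R_ny$ is $(B_nU_y)'$. By \eqref{basic}, the $R_n$ are uniformly
bounded as operators on $\F$ and converge pointwise to the identity. The
convergence is then uniform on compact sets, and we may take $F_n=F\circ R_n$.
\end{proof}

\begin{example}
Lemma~\ref{lem:baire} applies to $\max y$, to $\max|v_y|$, to integrals with
delay such as $\int_{a+\tau}^by(x)y(x-\tau)dx$, and to continuous functions of
finitely many functionals \eqref{funct}. The length $\int_a^b\sqrt{1+y'^2}\,dx$
is also of the first Baire class, being the limit of the lengths of inscribed
polygons.
\end{example}

The next lemma approximates a functional while keeping all partial integrals
under control.

\begin{lemma}
\label{lem:block}
Let $K\subset C[a,b]$ be compact, $G:K\to\R$ continuous, $T\in[a,b)$ and
$\eta>0$. There exist $T'\in(T,b)$, a function $L\in C^\infty([a,b]\times\R)$
that vanishes for $x\notin(T,T')$, and a function $\tau:[a,b]\to[0,1]$ with
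$\tau(b)=1$, such that
$$
\left|\int_a^xL(t,z_y(t))dt-\tau(x)G(y)\right|\le\eta
\qquad\mbox{for all } x\in[a,b] \mbox{ and } y\in K.
$$
\end{lemma}

\begin{proof}
The finite sums
$$
P(y)=\sum_{j=1}^mA_j\cos\left(\int_a^b\varphi_jy\,dt+\theta_j\right),
\qquad \varphi_j\in L^1(a,b),\quad A_j,\theta_j\in\R,
$$
form an algebra that contains the constants and separates points. By the
Stone--Weierstrass theorem, one of them satisfies $|P-G|\le\eta/3$ on $K$.
Put $A=\sum|A_j|$ and fix an integer $N>3A/\eta$. Applying
Theorem~\ref{thm:z} repeatedly, we obtain disjoint compact intervals
$$
X_{11},\ldots,X_{1m},\ X_{21},\ldots,X_{2m},\ \ldots,\ X_{N1},\ldots,X_{Nm},
$$
lying in $(T,b)$ in this order, and numbers $\epsilon_{ij}>0$, such that
$$
\left|\frac{z_y(x)}{\epsilon_{ij}}-\int_a^b\varphi_jy\,dt\right|\le\frac1N
\qquad\mbox{for } x\in X_{ij} \mbox{ and } y\in K.
$$
Take $T'<b$ to the right of $X_{Nm}$. Let $\rho_{ij}\ge0$ be smooth, supported
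in $X_{ij}$ and of integral one, and set
$$
L(x,z)=\frac1N\sum_{i=1}^N\sum_{j=1}^m
A_j\rho_{ij}(x)\cos\left(\frac{z}{\epsilon_{ij}}+\theta_j\right).
$$
Let $N\tau(x)$ be the number of indices $i$ with $X_{im}\subset[a,x]$. Each
such $i$ contributes $P(y)/N$ to the integral over $[a,x]$, with an error of at
most $A/N^2$. At most one further $i$ contributes, and by at most $A/N$. The
total error is at most $2A/N+\eta/3\le\eta$.
\end{proof}

\begin{theorem}
\label{thm:main}
A functional $F:\F\to\R$ is of the first Baire class if and only if there is
$L\in C^\infty([a,b)\times\R)$ such that
\begin{equation}
\label{rep}
F(y)=\lim_{T\to b^-}\int_a^TL(x,z_y(x))dx\qquad\mbox{for all } y\in\F.
\end{equation}
If $F$ is continuous on $\F$, the limit can be made uniform on the compact
subsets of $\F$. If $F$ is the restriction of a continuous functional on
$C[a,b]$, it can be made uniform on the bounded subsets of $\F$.
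\end{theorem}

\begin{proof}
For fixed $T<b$, the integral in \eqref{rep} is a continuous functional on
$C[a,b]$. So \eqref{rep} implies that $F$ is of the first Baire class.

Conversely, let $F_n\to F$ as in the definition. Let $K_n$ be the closed ball
of radius $n$ about zero in $C^{0,\alpha}[a,b]$. It is compact in $C[a,b]$, and
every bounded subset of $\F$ lies in some $K_n$. We define times $T_n$,
Lagrangians $L_n$ and continuous functionals
$$
S_n(y)=\int_a^b(L_1+\cdots+L_n)(x,z_y(x))dx,\qquad y\in C[a,b],
$$
by recursion, starting from $T_0=a$ and $S_0=0$. At step $n$, apply
Lemma~\ref{lem:block} with
$$
K=K_n,\qquad G=F_n-S_{n-1},\qquad T=\max\{T_{n-1},b-1/n\},\qquad\eta=1/n,
$$
and call the resulting objects $T_n$, $L_n$ and $\tau_n$. Then $T_n\to b$, and
the estimate at $x=b$ gives
\begin{equation}
\label{Sn}
|S_n-F_n|\le1/n\quad\mbox{on } K_n.
\end{equation}
Since $L_n$ vanishes for $x\notin(T_{n-1},T_n)$, the sum $L=\sum L_n$ is smooth
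on $[a,b)\times\R$. Let $n\ge2$, $T\in[T_{n-1},T_n]$ and $y\in K_{n-1}$. Then
$$
\int_a^TL(x,z_y(x))dx=S_{n-1}(y)+\int_a^TL_n(x,z_y(x))dx,
$$
which is within $1/n$ of $(1-\tau_n(T))S_{n-1}(y)+\tau_n(T)F_n(y)$. With
\eqref{Sn} we conclude that
$$
\left|\int_a^TL(x,z_y(x))dx-F(y)\right|
\le\frac{2}{n-1}+\max\left\{|F_{n-1}(y)-F(y)|,\,|F_n(y)-F(y)|\right\}.
$$
This proves \eqref{rep}. The two statements on uniform convergence follow from
the same estimate, with the $F_n$ of Lemma~\ref{lem:baire} in the first case
and with $F_n=F$ in the second.
\end{proof}

The partial sums $L_1+\cdots+L_n$ are smooth up to $x=b$, so they satisfy the
hypotheses of \cite{APT}.

\begin{corollary}
\label{cor:dense}
A functional $F:\F\to\R$ is the limit of a sequence of functionals
\eqref{funct}, uniformly on compact sets, if and only if it is continuous.
One can always take $l=p(x)y+q(x)v$, and $L$ smooth and depending only on
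$(x,z)$.
\end{corollary}

\begin{proof}
If $F$ is continuous, use the functionals $S_n$ above. Conversely, the
functionals \eqref{funct} are continuous on $\F$, and on a metric space
continuity is preserved by limits that are uniform on compact sets.
\end{proof}

Boundary conditions, and isoperimetric or holonomic constraints, only restrict
the set of curves. Thus \eqref{rep} remains valid in their presence.

\begin{remark}
\label{rem:beta}
If $\beta\notin\mathbb{N}$, the fractional integral can take the place of the
Caputo derivative in \eqref{defz}. For any $q\in C_c^\infty(W)$, formula
\eqref{erase} holds with $p=-{_xI_b^\beta}q$ and with ${_aI_x^\beta}y$ instead
of $v_y$. In Lemma~\ref{lem:dense} the kernel becomes $(s-t)^{\beta-1}$, one
gets $H=0$ directly, and the coefficients $\binom{\beta-1}{j}$ are again
nonzero. The other proofs are unchanged, also for $\alpha=1$, where
$\F=C^1[a,b]$ and $U_y=y-y(a)$.
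\end{remark}


\section{Absolute convergence}
\label{sec:abs}

One may hope that a better choice of $l$, or the use of all arguments of $L$,
would make the integral in \eqref{rep} absolutely convergent. This is
impossible even for a bounded linear functional on $\F$. We write $L[y](x)$ for
the integrand of $J$ in \eqref{funct}.

\begin{theorem}
\label{thm:abs}
Let $L$ and $l$ be continuous on $[a,b)\times\R^4$ and $[a,b)\times\R^3$,
respectively, and suppose that
$$
\lim_{T\to b^-}\int_a^TL[y](x)dx=v_y(b)\qquad\mbox{for all } y\in\F.
$$
Then $\int_a^b|L[y](x)|dx=\infty$ for some $y\in\F$.
\end{theorem}

\begin{proof}
Put $s_n=(-1)^n/n$. We construct Lipschitz functions $v_n$, equal to $s_n$ near
$b$, and curves $y_n={_aI_x^\alpha}v_n\in\F$. Let $v_1\equiv s_1$ and $T_0=a$.
Given $v_n$, the hypothesis provides $T_n\in(T_{n-1},b)$ such that
$b-T_n\le2^{-n}$, $v_n=s_n$ on $[T_n,b]$, and
$$
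\left|\int_a^{T_n}L[y_n](x)dx-s_n\right|\le\frac1{2n}.
$$
Let $v_{n+1}$ be the continuous function that equals $v_n$ on $[a,T_n]$, is
affine on $[T_n,(T_n+b)/2]$, and equals $s_{n+1}$ afterwards. For $m\ge n$ we
have $v_m=v_n$ on $[a,T_n]$ and $|v_m|\le1/n$ on $[T_n,b]$. So $v_n$ converges
uniformly to a continuous function $v$. Moreover,
$y_{n+1}'-y_n'={_aI_x^\alpha}(v_{n+1}-v_n)'$, whence
$$
\|y_{n+1}'-y_n'\|_{L^1(a,b)}\le\frac{|s_{n+1}-s_n|\,2^{-n\alpha}}{\Gamma(1+\alpha)}.
$$
Thus $y={_aI_x^\alpha}v$ is absolutely continuous, and $y\in\F$ with $v_y=v$.
Since $L[y]=L[y_n]$ on $[a,T_n]$,
$$
\left|\int_{T_n}^{T_{n+1}}L[y](x)dx\right|
\ge|s_{n+1}-s_n|-\frac1{2n}-\frac1{2(n+1)}\ge\frac1{2n}.
$$
Summing over $n$ gives the result.
\end{proof}


\section{Sets of minimizers}
\label{sec:min}

The sufficient conditions in \cite{APT} concern problems in which $L$ and $l$
are convex and $\partial L/\partial z\ge0$. The minimizers of such a problem
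form a convex set. We show that every compact convex set occurs, with data that
are smooth on the closed interval.

\begin{theorem}
\label{thm:min}
Let $\mathcal{M}\subset\F$ be nonempty, convex, and compact in the uniform
norm. There is $L\in C^\infty([a,b]\times\R)$, convex and nondecreasing in $z$,
such that the set of minimizers of $\int_a^bL(x,z_y(x))dx$ on $\F$ is exactly
$\mathcal{M}$.
\end{theorem}

\begin{proof}
The function $h(x)=\max_{u\in\mathcal{M}}z_u(x)$ is continuous. Let
$y\in\F\setminus\mathcal{M}$. Since $\mathcal{M}$ is convex and compact in
$L^2(a,b)$, there is $\varphi\in L^2(a,b)$ with
$\int\varphi y>\max_{u\in\mathcal{M}}\int\varphi u$. By \eqref{read} with
$\eta$ small, $z_y>h$ on some interval. Hence
$$
\mathcal{M}=\{y\in\F:\ z_y(x)\le h(x)\mbox{ for all }x\in[a,b]\}.
$$
Take a smooth function $g\ge0$ on $[a,b]\times\R$ whose zero set is the closed
set $\{(x,z):z\le h(x)\}$, and put
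$L(x,z)=\int_{-\infty}^z(z-s)g(x,s)ds$. This $L$ is smooth, convex and
nondecreasing in $z$. It is zero for $z\le h(x)$ and positive otherwise. So
the functional vanishes on $\mathcal{M}$ and is positive elsewhere.
\end{proof}


\section{Integer order problems}
\label{sec:integer}

In the remaining sections $[a,b]=[0,5]$, and $F$ is the functional with delay
\begin{equation}
\label{delay}
F(y)=\int_2^3y(x)y(x-2)dx.
\end{equation}
Let $\mathcal{B}$ be the set of $u\in C_c^\infty(0,1)$, extended by zero, with
$\int u'^2\le1$. We measure errors by $\|G\|_\K=\sup_\K|G|$, where $\K$ consists
of the curves
$$
y_{u,\tilde u}(x)=u(x)+\tilde u(x-2),\qquad u,\tilde u\in\mathcal{B}.
$$
Note that $F(y_{u,\tilde u})=\int_0^1u\tilde u$. Each lower bound below is proved
on a bounded subset of a finite-dimensional space of smooth curves, and so
applies to approximation on compact subsets of $\F$.

Put $e_k(x)=\sqrt2\sin(\pi kx)$ and $u_k=\int_0^1ue_k$. For $u\in\mathcal{B}$ we
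have $\|u\|_\infty\le1/2$ and $\sum(\pi k)^2u_k^2\le1$, so that
\begin{equation}
\label{tail}
\sum_{k>n}u_k^2\le\frac1{\pi^2(n+1)^2}.
\end{equation}
Given $m\geq1$ and $\theta\in(0,1)$, approximation of $e_1,\ldots,e_m$ in
$H_0^1(0,1)$ yields an $m$-dimensional space $V_m\subset C_c^\infty(0,1)$ with
\begin{equation}
\label{Vm}
\int_0^1u^2dx\ge\frac{\theta}{\pi^2m^2}\int_0^1u'^2dx,\qquad u\in V_m.
\end{equation}
Finally, for a functional $J$ and $u\in\mathcal{B}$, define
$$
\Delta_uJ=\frac14\sum_{\sigma,\tilde\sigma\in\{-1,1\}}
\sigma\tilde\sigma\,J(y_{\sigma u,\tilde\sigma u}).
$$
Terms that depend on only one of the two signs cancel in this sum. Since
$\Delta_uF=\int u^2$,
\begin{equation}
\label{mixed}
\|F-J\|_\K\ge\int_0^1u^2dx-|\Delta_uJ|.
\end{equation}

For $n\ge0$, let $\mathcal{E}_n$ be the class of all functionals
$$
J(y)=\int_0^5L(x,y,y',\ldots,y^{(r)},z)dx,\qquad
z'=l(x,y,y',\ldots,y^{(r)},z),\quad z(0)=0,
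$$
with $z(x)\in\R^n$ and $r$ arbitrary. Here $L$ and $l$ are continuous, $l$ is
locally Lipschitz in $z$, and $z$ is assumed to exist on $[0,5]$ for all
$y\in\K$. The class includes Euler's functionals with $n$ indefinite integrals,
nested or not. We use the Borsuk--Ulam theorem, as in the theory of nonlinear
widths \cite{DHM}.

\begin{theorem}
\label{thm:integer}
For every $n\ge0$,
$$
\min_{J\in\mathcal{E}_n}\|F-J\|_\K=\frac1{\pi^2(n+1)^2}.
$$
\end{theorem}

\begin{proof}
Let $J\in\mathcal{E}_n$. Along $y_{u,\tilde u}$, the value $z(2)\in\R^n$ depends
only on $u$. It is a continuous function on the $n$-dimensional sphere
$\{u\in V_{n+1}:\int u'^2=1\}$, and so it takes the same value at two antipodal
points $\pm u$. Along $y_{\sigma u,\tilde\sigma u}$, the integral of $L$ over
$[0,2]$ depends only on $\sigma$. Since $z(2)$ is the same for the four curves,
the integral over $[2,5]$ depends only on $\tilde\sigma$. Thus $\Delta_uJ=0$.
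The lower bound follows from \eqref{Vm} and \eqref{mixed} on letting
$\theta\to1$.

For the upper bound take
$$
l_k=\mathbf{1}_{[0,1]}(x)e_k(x)y\quad(1\le k\le n),\qquad
L=\mathbf{1}_{[2,3]}(x)\,y\sum_{k=1}^ne_k(x)z_k.
$$
These functions are continuous, because $e_k$ vanishes at the integers. We get
$F-J=\sum_{k>n}u_k\tilde u_k$, and conclude by \eqref{tail} and the
Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
If $\alpha=1$ and $\beta\in\mathbb{N}$, then \eqref{funct} belongs to
$\mathcal{E}_{\beta+1}$. Together with Corollary~\ref{cor:dense} and
Remark~\ref{rem:beta}, this shows that for $\alpha\in(0,1]$ and $\beta>0$ the
class \eqref{funct} is dense if and only if at least one of the two orders is
not an integer.
\end{remark}


\section{Problems without an indefinite integral}
\label{sec:noz}

For $\gamma\in\R$, let $\kappa_\gamma$ be the distribution
$x_+^{\gamma-1}/\Gamma(\gamma)$, defined for $\gamma\le0$ by analytic
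continuation. It is supported in $[0,\infty)$ and satisfies
\begin{equation}
\label{kappa}
\kappa_\gamma'=\kappa_{\gamma-1},\qquad x\kappa_\gamma=\gamma\kappa_{\gamma+1}
\end{equation}
(see \cite{Gelfand}). For $y\in C_c^\infty(0,5)$, the convolution
$I^\gamma y=\kappa_\gamma*y$ is the left fractional integral if $\gamma>0$, the
function $y$ if $\gamma=0$, and the left derivative of order $-\gamma$ if
$\gamma<0$. On such curves the Caputo and Riemann--Liouville derivatives agree.

We show that no finite collection of these operators can replace the indefinite
integral. As for ridge functions \cite{Lin}, the obstruction is a differential
equation with constant coefficients that all the approximants satisfy.

\begin{theorem}
\label{thm:noz}
Given $\gamma_1,\ldots,\gamma_r\in\R$, there is $c>0$ such that
$\|F-J\|_\K\ge c$ for every functional
$$
J(y)=\int_0^5L\left(x,I^{\gamma_1}y(x),\ldots,I^{\gamma_r}y(x)\right)dx
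$$
with $L$ continuous.
\end{theorem}

\begin{proof}
Put $\Phi_{\gamma,\gamma'}(s,t)=\kappa_\gamma(-s)\kappa_{\gamma'}(-t)$ and
$\partial_+=\partial_s+\partial_t$. Consider the $(m+1)^2$ operators
$$
(t-s)^{i+j}\partial_t^i\partial_+^j,\qquad 0\le i,j\le m.
$$
They commute with $\partial_+$ and with the translations
$(s,t)\mapsto(s-x,t-x)$. By \eqref{kappa}, each of them maps
$\Phi_{\gamma,\gamma'}$ into the span of the $4m+1$ distributions
$\Phi_{\gamma+k,\gamma'-k}$ with $k\in\mathbb{Z}$, $|k|\le2m$. Choose $m$ with
$(m+1)^2>r^2(4m+1)$. Then a linear combination of these operators, with real
coefficients $c_{ij}$ not all zero, annihilates $\Phi_{\gamma_\mu,\gamma_\nu}$
for all $\mu,\nu\in\{1,\ldots,r\}$.

Let $j_0$ be the least $j$ for which some $c_{ij}\ne0$. The combination equals
$\partial_+^{j_0}P$, where
$$
P=\sum_{i}\sum_{j\ge j_0}c_{ij}(t-s)^{i+j}\partial_t^i\partial_+^{j-j_0}.
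$$
A distribution annihilated by $\partial_+$ is invariant under the translations
above, so it is zero if its support lies in $\{s\le0\}$. Using this $j_0$
times, we get $P\Phi_{\gamma_\mu,\gamma_\nu}=0$. On the other hand,
$$
P\,\delta(t-s-2)=\sum_ic_{ij_0}(t-s)^{i+j_0}\delta^{(i)}(t-s-2)
$$
is not zero on $(0,1)\times(2,3)$, because the coefficient of the highest
derivative does not vanish on the line $t-s=2$. Hence there are
$\phi\in C_c^\infty(0,1)$ and $\psi\in C_c^\infty(2,3)$ with
$\langle P\,\delta(t-s-2),\phi(s)\psi(t)\rangle=1$.

The transpose $P^*$ has polynomial coefficients, and therefore
$P^*(\phi(s)\psi(t))=\sum_{i=1}^d\phi_i(s)\psi_i(t)$ with
$\phi_i\in C_c^\infty(0,1)$ and $\psi_i\in C_c^\infty(2,3)$. Pairing this function
with $\delta(t-s-2)$ and with $\Phi_{\gamma_\mu,\gamma_\nu}(s-x,t-x)$, we obtain
\begin{equation}
\label{annih}
\sum_{i=1}^d\int_0^1\phi_i(s)\psi_i(s+2)ds=1,\qquad
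\sum_{i=1}^dI^{\gamma_\mu}\phi_i(x)\,I^{\gamma_\nu}\psi_i(x)=0
\quad\mbox{for all } x,\mu,\nu.
\end{equation}

Now restrict $F$ and $J$ to the curves $y=\sum_i(\xi_i\phi_i+\zeta_i\psi_i)$,
which belong to $\K$ when $(\xi,\zeta)$ is in a small ball about the origin of
$\R^{2d}$. Let $\square=\sum_i\partial_{\xi_i}\partial_{\zeta_i}$. The first
identity in \eqref{annih} says that $\square F=1$. The second one and the chain
rule give $\square J=0$ when $L$ is smooth. By uniform approximation,
$\square J=0$ in the sense of distributions for every continuous $L$. If $\chi$
is a test function of integral one supported in the ball, then
$$
1=\int(F-J)\,\square\chi\,d\xi\,d\zeta\le\|F-J\|_\K\,\|\square\chi\|_{L^1},
$$
and $\chi$ does not depend on $L$.
\end{proof}


\section{The rate of approximation}
\label{sec:rate}

We return to the class \eqref{funct}, with $\alpha\in(0,1)$, and estimate how
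steep the Lagrangians must be in order to approximate \eqref{delay}. Let $E(M)$
be the infimum of $\|F-J\|_\K$ over all functionals \eqref{funct} for which the
partial derivatives of $L$ and $l$ with respect to $y,v,w,z$ are bounded by $M$
in absolute value. Below, $c$ and $C$ denote positive constants that depend only
on $\alpha$ and $\beta$ and may change from line to line. The lower bound uses
vanishing moments, as does the proof of exponential instability in
\cite{Ruland}.

\begin{theorem}
\label{thm:rate}
For all sufficiently large $M$,
$$
\frac{c}{(\log M)^2}\le E(M)\le C\left(\frac{\log\log M}{\log M}\right)^2.
$$
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $J$ be one of the functionals in the definition of
$E(M)$, and take $V_{N+2}$ as in \eqref{Vm} with $\theta=1/2$. The conditions
$\int_0^1t^ju(t)dt=0$, $0\le j<N$, define a subspace of $V_{N+2}$ of dimension at
least two. As in Theorem~\ref{thm:integer}, it contains a function $u$ with
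$\int u'^2=1$ such that $u$ and $-u$ give the same value of $z(2)$.
For $x\in[2,5]$,
$$
{^C_0D_x^\alpha}u(x)=\frac1{\Gamma(-\alpha)}\int_0^1(x-t)^{-1-\alpha}u(t)dt,
\qquad
{_0I_x^\beta}u(x)=\frac1{\Gamma(\beta)}\int_0^1(x-t)^{\beta-1}u(t)dt.
$$
Both kernels are holomorphic in $t$ and bounded by $C$ on the disc
$|t-1/2|\le1$. On $[0,1]$ they differ from their Taylor polynomials of degree
$N-1$ at $t=1/2$ by at most $C2^{-N}$. So both integrals are bounded by
$C2^{-N}$.

Consider the four curves $y_{\sigma u,\tilde\sigma u}$. On $[2,5]$, a change of
$\sigma$ leaves $y$ unchanged and changes $v$ and $w$ by at most $C2^{-N}$. It
therefore changes $z$ by at most $CM2^{-N}$, and $L$ by at most $CM^22^{-N}$. The
integral over $[0,2]$ does not depend on $\tilde\sigma$. By \eqref{mixed},
$$
\|F-J\|_\K\ge\frac1{2\pi^2(N+2)^2}-CM^22^{-N}.
$$
It remains to take $N=\lceil3\log_2M\rceil$.

\emph{Upper bound.} Let $N\ge2$ and $y=y_{u,\tilde u}\in\K$. Put
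$Y_k=\int_0^3ye_k=u_k+\tilde u_k$, so that $|Y_k|\le1$. By Parseval's identity
and \eqref{tail},
\begin{equation}
\label{polar}
\left|F(y)-\frac12\sum_{k=1}^NY_k^2+\frac12\int_0^5y^2dx\right|
=\frac12\sum_{k>N}Y_k^2\le\frac{2}{\pi^2N^2}.
\end{equation}
We shall make $z$ pass close to $Y_1,\ldots,Y_N$ in turn while $x$ runs through
$[4,5]$. On that interval,
\begin{equation}
\label{vj}
\Gamma(-\alpha-j)\,v_y^{(j)}(x)=\int_0^3(x-t)^{-1-\alpha-j}y(t)dt,
\qquad j=0,1,\ldots,
\end{equation}
and $|\Gamma(-\alpha-j)|\le|\Gamma(-\alpha)|$.

For $1\le k\le N$, the function $\xi^{-1-\alpha}e^{-i\pi k/\xi}$ is holomorphic
and bounded by $100e^{10\pi N}$ on the disc $|\xi-1|\le9/10$. Write its Taylor
polynomial of degree $d$ at $\xi=1$ as $\sum_{j=0}^da_{kj}\xi^j$. By Cauchy's
estimates, the error on $[1/5,1]$ is at most $900e^{10\pi N}(8/9)^d$. We choose
$d\le CN$ so that this is at most $e^{-N}$. The same estimates give
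$\sum_j|a_{kj}|\le e^{CN}$. Setting $\xi=1/(x-t)$, we find
$$
\left|e^{i\pi kt}-e^{i\pi kx}\sum_{j=0}^da_{kj}(x-t)^{-1-\alpha-j}\right|\le e^{-N},
\qquad t\in[0,3],\quad x\in[4,5].
$$
Take imaginary parts, multiply by $\sqrt2\,y(t)$ and integrate. Since
$\int|y|\le1$, formula \eqref{vj} gives
\begin{equation}
\label{Yk}
\left|Y_k-\sum_{j=0}^dg_{kj}(x)v_y^{(j)}(x)\right|\le2e^{-N},\qquad x\in[4,5],
\end{equation}
where $g_{kj}(x)=\sqrt2\,\Gamma(-\alpha-j)\operatorname{Im}(a_{kj}e^{i\pi kx})$.
These functions satisfy $|g_{kj}^{(m)}|\le e^{CN}(\pi N)^m$. We also put $Y_0=0$
and $g_{0j}=0$.

Divide $[4,5]$ into consecutive intervals $W_1,X_1,\ldots,W_N,X_N$ of length
$1/(2N)$. There are smooth functions $\rho_k\ge0$, supported in the interior of
$W_k$ and of integral one, with $|\rho_k^{(m)}|\le(CN^2)^{m+1}$ for $m\le d$. To
get them, rescale a fixed bump function to an interval of length $1/(2N(d+1))$,
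convolve $d+1$ copies, and let each derivative fall on a different copy. Define
$$
l(x,y,v,w)=q_N(x)v,\qquad
q_N=\sum_{k=1}^N\sum_{j=0}^d(-1)^j\bigl(\rho_k\,(g_{kj}-g_{k-1,j})\bigr)^{(j)}.
$$
By Leibniz's rule, $|q_N|\le N^{CN}$. Integration by parts and \eqref{Yk} show
that the increment of $z$ over $W_k$ is within $4e^{-N}$ of $Y_k-Y_{k-1}$. Also,
$z$ vanishes on $[0,4]$ and is constant on each $X_k$. Hence
$$
|z(x)-Y_k|\le4Ne^{-N}\quad\mbox{and}\quad|z(x)|\le3\qquad\mbox{for } x\in X_k.
$$

Fix $\omega\in C_c^\infty(\R)$ with $\omega(s)=s^2$ for $|s|\le3$. Let $\lambda$
be smooth and supported in $\bigcup X_k$, with $0\le\lambda\le CN$ and integral
one over each $X_k$. Take
$$
L(x,y,v,w,z)=\tfrac12\lambda(x)\omega(z)-\tfrac12\omega(y).
$$
Then \eqref{polar} gives $\|F-J\|_\K\le CN^{-2}+CN^2e^{-N}\le CN^{-2}$. The
partial derivatives of $L$ and $l$ with respect to $y,v,w,z$ are bounded by
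$N^{CN}$. The largest $N$ with $N^{CN}\le M$ satisfies
$N\ge c\log M/\log\log M$, and the upper bound follows.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:integer} and \ref{thm:rate}, one indefinite integral and a
Caputo derivative approximate \eqref{delay} as well as $n$ indefinite integrals
do at integer order. A Lipschitz constant $M\le e^{Cn\log n}$ is enough for this,
and for large $n$ one needs $M\ge e^{cn}$. We do not know whether the factor
$\log n$ can be removed.
\end{remark}


\end{document}
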